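\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\talg}{\tilde{\alg}}
\newcommand{\hF}{\widehat F}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\oR}{\overline R}

\title{Near-Optimal Machine Unlearning Utility for Arbitrary Bounded Losses}
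\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How much accuracy is lost when $m$ of $n$ training samples, chosen after looking at the data, must be unlearned? Regehr, Kamath and Lowy nearly settled this question for smooth strongly convex losses and asked for a nonconvex theory. We give one that covers all bounded losses. It assumes neither convexity nor smoothness nor uniform convergence.

Let $R_n$ be the minimax excess risk of a problem without unlearning. We show that retraining an optimal learner on a bootstrap sample of the retained data unlearns exactly, with risk $\tilde O(R_{\Omega(n)})+O(m/n)$. We then identify the optimal penalty of each individual problem. Under a qualitative compactness assumption, the minimax risk is $R_n+\omega(m/n)$, up to logarithmic factors and a constant factor in the sample size. Here $\omega$ is the cost of deletion in the infinite-sample limit. For constant $\eps$ and $\delta\le1/5$, $(\eps,\delta)$-unlearning cannot improve this rate. For Lipschitz nonconvex losses in dimension $d$, we obtain the tight rate $\sqrt{d/n}+(m/n)e^{-\eps/(d+1)}$ for every $\eps$.

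The main tool is a generalization inequality: in any learnable problem, using $I$ nats of information about the sample costs $O(I/n)$ in excess risk on top of the learning rate, rather than $O(\sqrt{I/n})$.
\end{abstract}

\section{Introduction}

A person who contributed to a training set may later ask to be removed from it. Machine unlearning~\cite{CY15,GGHM20,SAKS21} requires that the updated model look like one trained without that person. The people who leave need not be a random sample. The remaining data are then no longer i.i.d., and the usual guarantees of a learning algorithm do not apply to them.

We study the resulting loss of accuracy in general stochastic optimization. From samples $Z=(z_1,\dots,z_n)\sim P^n$, we wish to solve
\[
    \min_{w\in\WW}\ \bigl\{F_P(w):=\E_{z\sim P}f(w,z)\bigr\},
\]
where $\WW$ is any set, $f$ is any bounded loss, and $P$ is unknown. After training, a request $U\subseteq Z$ of size at most $m$ arrives. It may depend on all of $Z$.

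Regehr, Kamath and Lowy~\cite{RKL26} determined the optimal excess risk for smooth strongly convex losses in dimension $d$. Up to the condition number, it is $1/n+(m/n)^2e^{-2\eps/(d+2)}$, a sampling error plus an unlearning penalty. Their analysis rests on the stability of strongly convex empirical risk minimization (ERM). They pose the nonconvex case as an open problem.

Three baselines apply without convexity. The first is to \emph{rerun ERM}. It pays the uniform convergence rate, which can be constant for problems that are learnable at rate $n^{-1/2}$~\cite{SSSS10,Fel16}. The second is a \emph{union bound} over requests. Even for a learner with sub-Gaussian tails, it gives a penalty of $\sqrt{m\log(n)/n}$. The third is \emph{subsampling}, which makes adaptive deletions look oblivious~\cite{BLMT22,BV25}. Its known analyses lose a polynomial factor in the sample size. None of these shows that the decomposition found in~\cite{RKL26} is a general phenomenon.

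\begin{center}
\fbox{\parbox{0.8\linewidth}{\textbf{Question.} For an arbitrary stochastic optimization problem, how does the minimax risk of unlearning $m$ samples compare with the minimax risk of learning?}}
\end{center}

\paragraph{Our contributions.}
Let $R_n$ be the minimax excess risk of the given problem with $n$ samples. Let $\omega(\eta)$ be the smallest worst-case excess risk achievable by someone who knows the retained \emph{distribution} exactly, when an $\eta$ fraction of the population has left. We show that the minimax risk of unlearning is
\begin{equation}\label{eq:rate}
    R_n+\omega(m/n)
\end{equation}
for $\eps=O(1)$ and $\delta\le1/5$, up to logarithmic factors and a constant factor in the sample size. The upper and lower bounds hold for each loss separately. Thus an adversary gains almost nothing from seeing the sample before choosing whom to delete.

\begin{enumerate}
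\item \textbf{A black-box reduction from unlearning to learning.} Bootstrap retraining turns any learner into an exact unlearner with essentially the same rate and an additive penalty $O(m/n)$ (Theorem~\ref{thm:upper}(a)). For example, a problem that is learnable at rate $n^{-\beta}$, with $0<\beta<1$, keeps this rate under $n^{1-\beta}$ adversarial deletions.

\item \textbf{The optimal penalty of each problem.} A data-independent postprocessing step reduces the penalty to $\omega(m/n)$, up to logarithms (Theorem~\ref{thm:upper}(b)). Theorem~\ref{thm:lower} gives the matching lower bound. These results use a compactness assumption that has no effect on the constants.

\item \textbf{Large $\eps$.} For every $(\eps,\delta)$, the rate~\eqref{eq:rate} holds with a modulus $\omega_{\eps,\delta}$, up to a term linear in the metric entropy divided by $n$ (Theorem~\ref{thm:all}). For Lipschitz nonconvex losses this yields bounds that match up to constants (Corollary~\ref{cor:lip}).
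\end{enumerate}

Table~\ref{tab} compares these rates with the baselines. Appendix~\ref{app:related} discusses further related work.

\begin{table}[t]
\centering
\caption{Excess risk after $m$ adversarial deletions. Logarithmic factors, constant factors in the sample size, and Lipschitz and curvature constants are suppressed.}
\label{tab}
\footnotesize
\begin{tabular}{lll}
\toprule
Setting / method & Excess-risk rate & Reference / comments\\
\midrule
Smooth strongly convex & $1/n+(m/n)^2e^{-2\eps/(d+2)}$ & \cite{RKL26}; tight up to condition number\\[0.3em]
Any loss, ERM & uniform convergence rate $+\ m/n$ & vacuous for some learnable problems\\[0.3em]
Any loss, subsampling & $R_{n^c}+n^{-c}+m/n$, for some $c<1$ & consequence of~\cite{BV25}\\
\midrule
Any loss, black box & $R_n+m/n$ & Theorem~\ref{thm:upper}(a)\\[0.3em]
Any totally bounded class & $R_n+\omega(m/n)$ & Theorems~\ref{thm:upper}(b), \ref{thm:lower}; tight for $\eps=O(1)$\\[0.3em]
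Lipschitz nonconvex & $\sqrt{d/n}+(m/n)e^{-\eps/(d+1)}$ & Corollary~\ref{cor:lip}; tight for all $\eps$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques.}
A learner run on a bootstrap sample of the retained data performs well on the points that it did not draw. However, the deletions can leak about $m$ nats of information about those points to the learner. Standard generalization bounds turn this leak into an error of $\sqrt{m/n}$.

We show that learnability by itself makes the cost of information linear. The link is the \emph{optimism} of the problem, the expected amount by which the empirical minimum underestimates the population minimum. Learnable problems have small optimism, even when their empirical minimizers overfit. Now suppose that a model of excess risk $r$, selected with little information, appears nearly optimal on a sample. Shrinking the sample by a constant factor magnifies such fluctuations by a constant factor. On the smaller sample, some model then appears better than optimal by $\Omega(r)$, so $r$ is bounded by the optimism. We make this precise by comparing log-partition functions.

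To pass from $m/n$ to $\omega(m/n)$, we show that every model is nearly dominated by a mixture of \emph{centers}, the optimal responses to deletion in the infinite-sample problem. All centers that are nearly optimal for one distribution have uniformly close losses. This property takes the place of strong convexity.

\subsection{Preliminaries}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. As usual, suprema and selections are assumed measurable. Let $F_P^*:=\inf_wF_P(w)$ and $\Delta_P(w):=F_P(w)-F_P^*$. For a dataset $S$, let $\hF_S$ be the average loss on $S$ and let $\hD_S(w):=\hF_S(w)-\inf\hF_S$. We omit $P$ when it is fixed. A \emph{mixed model} is a distribution $\rho$ on $\WW$, with loss $f(\rho,z):=\E_{w\sim\rho}f(w,z)$. Algorithms may return mixed models, from which a model is then sampled.

\begin{assumption}[Bounded loss]\label{ass:bounded}
The loss $f:\WW\times\ZZ\to\mathbb R$ takes values in $[0,1]$.
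\end{assumption}

Assumption~\ref{ass:bounded} is in force throughout. The next one is used only where stated.

\begin{assumption}[Total boundedness]\label{ass:compact}
For every $\gamma>0$, the covering number $\cN(\gamma)$ of $\WW$ in the pseudometric $\sup_z|f(w,z)-f(w',z)|$ is finite.
\end{assumption}

It holds if $\WW$ or $\ZZ$ is finite, or if the losses are uniformly Lipschitz on a compact set. The bounds in Theorems~\ref{thm:upper} and~\ref{thm:lower} do not depend on $\cN$. Rounding to a $\gamma$-net is postprocessing and changes every risk by $O(\gamma)$. Hence, when we use Assumption~\ref{ass:compact} in their proofs, we may take $\WW$ finite and then let $\gamma\to0$.

\paragraph{Learning.}
The \emph{risk} of a $k$-sample learner $\alg$ is $\sup_P\E_{S\sim P^k}\Delta_P(\alg(S))$, where $P$ ranges over all distributions on $\ZZ$. Its infimum over learners is $R_k$, which is nonincreasing in $k\ge0$. We treat the infimum as attained; otherwise add an arbitrarily small slack. Put
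\[
    \oR_k:=\min\Bigl\{R_k\log(ek),\ \frac1k\sum_{i=0}^{k-1}R_i\Bigr\}.
\]
Then $R_k\le\oR_k\le R_k\log(ek)$. If $R_k$ has order $k^{-\beta}$ with $0<\beta<1$, then so does $\oR_k$. The \emph{optimism} of $P$ is
\[
    V_k:=F_P^*-\E_{S\sim P^k}\inf_w\hF_S(w).
\]
It is nonnegative. It is also nonincreasing in $k$, because $\hF_S$ is the average of its leave-one-out versions.

\paragraph{Approximate unlearning.}
We use the definitions of~\cite{RKL26}, which place no limit on storage. Datasets are ordered, and a request is a set of positions. Write $\mu\approx_{\eps,\delta}\nu$ if $\mu(E)\le e^\eps\nu(E)+\delta$ and $\nu(E)\le e^\eps\mu(E)+\delta$ for all events $E$.

\begin{definition}
An algorithm $\talg$ satisfies $(\eps,\delta)$-unlearning if $\talg(U,Z)\approx_{\eps,\delta}\talg(\emptyset,Z\setminus U)$ whenever $Z\in\ZZ^n$ and $|U|\le m$. The case $\eps=\delta=0$ is exact unlearning.
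\end{definition}

\begin{definition}
The algorithm has \emph{unlearning risk} at most $\alpha$ if $\E_{Z\sim P^N}\Delta_P(\talg(U(Z),Z))\le\alpha$ for all $P$, all $n-m\le N\le n$, and all request rules with $|Z\setminus U(Z)|\ge n-m$. The infimum of $\alpha$ over $(\eps,\delta)$-unlearning algorithms is $\alpha^*_{\eps,\delta}(n,m)$.
\end{definition}

The same bound then holds for randomized requests, since a deterministic rule can choose the worst request for each $Z$.

\paragraph{The deletion modulus.}
Let $\cP_\eta(Q):=\{(1-\eta)Q+\eta Q':Q'\text{ a distribution on }\ZZ\}$. These are the populations that can become $Q$ when an $\eta$ fraction leaves.

\begin{definition}
The \emph{deletion modulus} is $\displaystyle\omega(\eta):=\sup_Q\ \inf_{\rho}\ \sup_{P\in\cP_\eta(Q)}\Delta_P(\rho)$, where $\rho$ ranges over mixed models.
\end{definition}

Taking $\rho$ to nearly minimize $F_Q$ shows that $\omega(\eta)\le\eta$. For mean estimation under squared loss, $\omega(\eta)$ has order $\eta^2$.

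Throughout, $c_0:=10^{-5}$, and $1\le m\le c_1n$ for a sufficiently small absolute constant $c_1\le c_0/2$. In particular $n\ge1/c_1$. We do not optimize constants.

\section{Upper Bounds for Exact Unlearning}

\paragraph{Our algorithm.}
Retraining an optimal learner directly on $Z\setminus U$ can fail. Suppose that each sample carries an irrelevant bit. Modify the learner to return a bad model whenever these bits begin with $\lceil\log_2n\rceil$ zeros followed by as many ones. Its risk increases by at most $1/n^2$. Yet if the bits are fair, $O(\log n)$ deletions trigger the failure with high probability. Algorithm~\ref{alg} avoids such failures by resampling before it retrains.

\begin{algorithm}[h]
\caption{Bootstrap retraining}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $Z$; request $U$; parameters $n,m$; a learner $\alg$ for $k=\lfloor c_0n\rfloor$ samples
\STATE Let $S$ be the first $s=n-m$ points of $Z\setminus U$
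\STATE Draw $k$ points from $S$ uniformly with replacement, using fresh randomness
\RETURN the output of $\alg$ on these points
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees of Algorithm~\ref{alg}.}

\begin{theorem}[Main Upper Bound]\label{thm:upper}
Algorithm~\ref{alg} satisfies exact unlearning. Let $k=\lfloor c_0n\rfloor$.
\begin{enumerate}[(a)]
\item With a minimax learner, its unlearning risk is $O(\oR_k+m/n)$.
\item Under Assumption~\ref{ass:compact}, a data-independent postprocessing of that learner gives unlearning risk
\[
    O\bigl(\oR_k+\omega(m/n)\log^2(n/m)\bigr).
\]
\end{enumerate}
Both bounds hold for any other learner, with $(R_i)_{i\ge0}$ replaced by a nonincreasing sequence that bounds its risks at all sample sizes.
\end{theorem}

The proof has four steps. Lemma~\ref{lem:optimism} bounds the optimism by the learning rate. Propositions~\ref{prop:info} and~\ref{prop:local} show that small optimism makes information cheap. Proposition~\ref{prop:risk} applies this to Algorithm~\ref{alg}. Finally, Lemma~\ref{lem:centers} supplies the postprocessing for part (b).

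\begin{lemma}[Learnability Bounds Optimism]\label{lem:optimism}
For every $P$ and $t\ge2$, we have $V_t\lesssim\oR_t$. Moreover, suppose that a $k$-sample learner of risk $R$ is run on $k$ draws with replacement from a dataset distributed as $P^t$, where $t>k$. Its output $\hat w$ satisfies
\begin{equation}\label{eq:boot}
    tV_t+(t-k)\,\E\Delta(\hat w)\le tR+kV_k,
\end{equation}
where $kV_k:=0$ if $k=0$.
\end{lemma}

\begin{proof}
For $0\le j\le t$ and $z_1,\dots,z_j\sim P$, let $P_j:=\frac1t\bigl((t-j)P+\sum_{i\le j}\delta_{z_i}\bigr)$ and
\[
    \Phi_t(j):=t\,\E\bigl[F^*-F^*_{P_j}\bigr]
    =\E\sup_w\Bigl\{\sum_{i\le j}\bigl(F^*-f(w,z_i)\bigr)-(t-j)\Delta(w)\Bigr\}.
\]
Then $\Phi_t(0)=0$ and $\Phi_t(t)=tV_t$. Since $F^*-f(w,z_{j+1})$ has mean $-\Delta(w)$, Jensen's inequality shows that $\Phi_t$ is nondecreasing.

Run a learner of risk $R$ on $k$ samples from $P_j$. Generate each sample by choosing a uniform index $i\in[t]$, and taking $z_i$ if $i\le j$ and a fresh draw from $P$ otherwise. Let $B$ be the set of chosen indices in $[j]$. The learner's guarantee for $P_j$ gives $t\,\E[F^*-F_{P_j}(\hat w)]\ge\Phi_t(j)-tR$. Given $B$, the points $z_i$ with $i\notin B$ are independent of $\hat w$. Therefore
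\begin{equation}\label{eq:plant}
    \Phi_t(j)-tR\le\E\Bigl[\sum_{i\in B}\bigl(F^*-f(\hat w,z_i)\bigr)-(t-|B|)\Delta(\hat w)\Bigr]\le\E\,\Phi_t(|B|).
\end{equation}

If $j=t>k$, the middle term is at most $\E\Phi_k(|B|)-(t-k)\E\Delta(\hat w)$, and $\Phi_k(|B|)\le kV_k$. This proves~\eqref{eq:boot}. Taking $k=\lfloor t/2\rfloor$ gives $tV_t\le tR_k+kV_k$. For $t\ge2$ we have $tR_k\le6\sum_{k/2<i\le k}R_i$, and for $t=1$ we get $V_1\le R_0$. By induction, $tV_t\le6\sum_{0\le i\le t/2}R_i$.

Next take $k=t\ge2$ in~\eqref{eq:plant}. Each index is chosen with probability $1-(1-1/t)^t\le3/4$. Hence the Markov chain that starts at $j_0=t$ and moves from $j$ to $|B|$ satisfies $\Pr(j_i>0)\le t(3/4)^i$. Iterating~\eqref{eq:plant} until the chain reaches zero gives
\[
    tV_t\le tR_t\sum_{i\ge0}\min\{1,t(3/4)^i\}\lesssim tR_t\log(et).\qedhere
\]
\end{proof}

The next lemma is the central step. It says that the fluctuations on a large sample, even when multiplied by four, are dominated by the fluctuations on a sample that is smaller by a constant factor.

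\begin{lemma}[Comparison of Sample Sizes]\label{lem:compare}
Let $\pi$ be a finite nonzero measure on an index set. For bounded $x=(x_w)$, put $\Psi(x):=\log\int e^{x_w}\,d\pi(w)$. Suppose that $|y_w(z)|\le1/2$ and $\E_{z\sim P}y_w(z)=0$ for all $w$. If $h\ge512$ and $\ell=\lceil h/512\rceil$, then for i.i.d.\ $z_i\sim P$,
\[
    \E\,\Psi\Bigl(x+\frac{4\ell}{h}\sum_{i=1}^hy(z_i)\Bigr)\le\E\,\Psi\Bigl(x+\sum_{i=1}^{\ell}y(z_i)\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\lambda:=4\ell/h\le1/64$. Split the $h$ samples into $\ell$ blocks of size at most $512$. We replace the blocks one at a time by single samples, conditioning on everything else. It therefore suffices to show, for every bounded $x$ and $b\le512$, that
\[
    \E\,\Psi\Bigl(x+\lambda\sum_{i\le b}y(z_i)\Bigr)\le\E\,\Psi\bigl(x+y(z)\bigr).
\]
Let $\rho$ be the probability measure proportional to $e^x\pi$, and put $\tilde y_w(z):=y_w(z)-\int y(z)\,d\rho$. Then $|\tilde y|\le1$, and $\tilde y$ has mean zero in $z$ and in $w$ separately. The subtracted term does not depend on $w$ and has mean zero. So replacing $y$ by $\tilde y$ changes neither side. Let $\sigma_w^2:=\E\tilde y_w(z)^2\le1$ and $v:=\int\sigma_w^2\,d\rho$.

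On $[-1,1]$ we have $1+u+u^2/3\le e^u\le1+u+u^2$. The upper bound and Jensen's inequality give
\[
    \E\,\Psi\Bigl(x+\lambda\sum_{i\le b}\tilde y(z_i)\Bigr)-\Psi(x)
    \le\log\int(1+\lambda^2\sigma_w^2)^b\,d\rho
    \le\log\int e^{\sigma_w^2/8}\,d\rho\le\frac v4.
\]
The lower bound, together with $\log(1+u)\ge3u/4$ on $[0,1/3]$, gives
\[
    \E\,\Psi\bigl(x+\tilde y(z)\bigr)-\Psi(x)\ge\E\log\Bigl(1+\frac13\int\tilde y_w(z)^2\,d\rho\Bigr)\ge\frac v4.\qedhere
\]
\end{proof}

Its simplest consequence is the following inequality, in which $I$ denotes mutual information.

\begin{proposition}[Information Has Linear Cost]\label{prop:info}
Let $H\sim P^h$ with $h\ge512$, let $\ell=\lceil h/512\rceil$, and let $\hat w$ be any random model. Then
\[
    \E\Delta(\hat w)\le\frac43\,\E\hD_H(\hat w)+\frac13V_\ell+342\,\frac{I(\hat w;H)}{h}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:compare} with $\pi$ the law of $\hat w$, $y_w=(F(w)-f(w,\cdot))/2$ and $x_w=-\ell\Delta(w)/2$. On the right, the exponent is $\frac12\sum_{i\le\ell}(F^*-f(w,z_i))$, so that side is at most $\ell V_\ell/2$. On the left, use the variational inequality $\Psi(x)\ge\int x\,d\rho-\mathrm{KL}(\rho\|\pi)$, with $\rho$ the law of $\hat w$ given $H$. We obtain
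\[
    4\,\E\bigl[F(\hat w)-\hF_H(\hat w)\bigr]-\E\Delta(\hat w)\le V_\ell+2I(\hat w;H)/\ell.
\]
Since $V_h\ge0$, we have $\E[F(\hat w)-\hF_H(\hat w)]\ge\E\Delta(\hat w)-\E\hD_H(\hat w)$. Substitute this and rearrange.
\end{proof}

For penalties smaller than $m/n$ we need a localized version.

\begin{definition}
A set of mixed models is \emph{$(a,\Gamma)$-regular} for $P$ if there is a mixed model $w^\circ$ with $\Delta(w^\circ)\le a$ such that every $w$ in the set satisfies
\[
    \sup_z|f(w,z)-f(w^\circ,z)|\le\Gamma\bigl(a+\Delta(w)\bigr).
\]
\end{definition}

\begin{proposition}[Localized Version]\label{prop:local}
Let $h\ge512$ and $\ell=\lceil h/512\rceil$. Let $\pi$ be a distribution on an $(a,\Gamma)$-regular set, where $\Gamma\le\ell/(24m)$. Let $H_1,H_2\sim P^h$ be independent, and suppose that the joint law of $(\hat w,H_1,H_2)$ is at most $e^m\,\pi\otimes P^h\otimes P^h$. Then
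\[
    \E\Delta(\hat w)\le4\,\E\bigl[\hD_{H_1}(\hat w)+\hD_{H_2}(\hat w)\bigr]+3\,\E_{w\sim\pi}\Delta(w)+8(a+V_\ell).
\]
\end{proposition}

\begin{proof}
Put $\beta:=a+V_\ell$, and let $O(H):=\{w:\hD_H(w)\le\Delta(w)/4\}$ be the set of models that overfit $H$. Fix $r>4\beta$ with $p_r:=\pi(\Delta\ge r)>0$, and let $\pi_r$ be $\pi$ conditioned on $\Delta\ge r$. Call $H$ \emph{bad} if $\pi_r(O(H))>e^{-m}$. We first show that
\begin{equation}\label{eq:bad}
    \Pr_{H\sim P^h}(H\text{ is bad})\le e^{-m}+q,\qquad q:=2\beta/r.
\end{equation}

For $\Delta(w)\ge r$, the gap $D_w:=F(w)-F(w^\circ)$ is at least $\frac34\Delta(w)$. Define
\[
    \gamma:=\frac1{8\Gamma},\qquad u_w(z):=\gamma\,\frac{f(w,z)-f(w^\circ,z)}{D_w}.
\]
Then $u_w$ has mean $\gamma$, and $|u_w|\le1/4$ by regularity. Also $\ell\gamma\ge3m$. Apply Lemma~\ref{lem:compare} with $y_w=\gamma-u_w$ and $x_w=-m-\ell\gamma$. As the measure, take $\pi_r$ plus one extra unit atom at which $x=y=0$. The atom makes $\Psi$ nonnegative.

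On a sample $S$ of size $\ell$, the exponent is
\[
    -m-\sum_{z\in S}u_w(z)\le-m+\frac{4\ell\gamma}{3r}\hD_S(w^\circ).
\]
We have $\E\hD_S(w^\circ)=\Delta(w^\circ)+V_\ell\le\beta$, and $\log(1+e^{u-m})\le e^{-m}+u$ for $u\ge0$. So the right side of the lemma is at most $e^{-m}+4\ell\gamma\beta/(3r)$.

On the sample $H$, each $w\in O(H)$ has $\hF_H(w)-\hF_H(w^\circ)\le D_w/3$. The average of $u_w$ on $H$ is then at most $\gamma/3$, so the exponent is at least $-m+\frac53\ell\gamma$. If $H$ is bad, it follows that $\Psi\ge-2m+\frac53\ell\gamma\ge\ell\gamma$. Markov's inequality now gives~\eqref{eq:bad}.

Let $E_r$ be the event that $\Delta(\hat w)\ge r$ and $\hat w\in O(H_1)\cap O(H_2)$. There are two cases.
\begin{itemize}
\item If $q\ge e^{-m}$, both samples are bad with probability at most $4q^2$. The remainder of $E_r$ has probability at most $e^m\cdot p_re^{-m}=p_r$, by the bound on the joint law.
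\item If $q<e^{-m}$, the same bound gives $\Pr(E_r)\le e^mp_r\,\E\,\pi_r(O(H_1))\le3p_r$.
\end{itemize}
Thus $\Pr(E_r)\le3p_r+16\beta^2/r^2$, which also holds when $p_r=0$. Integrating,
\[
    \E\bigl[\Delta(\hat w)\mathbf 1\{\hat w\in O(H_1)\cap O(H_2)\}\bigr]\le4\beta+\int_{4\beta}^\infty\Pr(E_r)\,dr\le8\beta+3\,\E_\pi\Delta.
\]
Outside this event, $\Delta(\hat w)\le4\hD_{H_1}(\hat w)+4\hD_{H_2}(\hat w)$.
\end{proof}

\begin{proposition}[Risk of Bootstrap Retraining]\label{prop:risk}
Let $k=\lfloor c_0n\rfloor$. Suppose that $\alg$ has risk $R$ and that its possible outputs form an $(a,c_0n/m)$-regular set for $P$. Then for every $n-m\le N\le n$ and every admissible request rule, the output $\hat w$ of Algorithm~\ref{alg} on $Z\sim P^N$ satisfies
\[
    \E\Delta(\hat w)\lesssim R+V_k+a.
\]
\end{proposition}

\begin{proof}
Call the $s=n-m$ positions in $S$ \emph{retained}. At most $m$ positions of $Z$ are not retained.

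\textbf{A coupling.} Put the $N$ positions in a uniformly random order, independently of $Z$. Let $i_1,i_2,\dots$ be the retained positions in this order. Independently, draw $k$ uniform elements of $[s]$ and rename them $1,2,\dots$ in order of first appearance. This gives a pattern $(t_1,\dots,t_k)$ with $J\le k$ distinct values. Given $Z$, the positions $i_{t_1},\dots,i_{t_k}$ are independent and uniform on $S$, so we may use them in line~2.

Let $h=\lfloor n/4\rfloor$, and let $H_1,H_2$ be the last two blocks of $h$ positions in the random order. They may contain deleted points and are used only in the analysis. Their data are independent samples from $P^h$. With $\ell=\lceil h/512\rceil$, we have $k\le\ell\le h$ and $c_0n/m\le\ell/(24m)$.

\textbf{The leak is at most $m$ nats.} Condition on $Z$ and on the positions in $H_1,H_2$. Outside these blocks there are $s'\ge s-2h\ge2k$ retained positions, and $N'\le s'+m$ positions in total. The tuple $(i_1,\dots,i_k)$ is uniform among tuples of distinct retained positions outside the blocks. Its law exceeds the uniform law on all tuples of distinct positions outside the blocks by a factor of at most
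\[
    \prod_{j=0}^{k-1}\frac{N'-j}{s'-j}\le\Bigl(1+\frac mk\Bigr)^k\le e^m.
\]
Under the latter law, all $k+2h$ selected points are i.i.d. Hence the law of $(\hat w,H_1,H_2)$ is at most $e^m\,\pi\otimes P^h\otimes P^h$, where $\pi$ is the law of $\alg$ on a bootstrap sample from $P^s$. By~\eqref{eq:boot}, $\E_\pi\Delta\lesssim R+V_k$.

\textbf{The output performs well on $H_1$ and $H_2$.} Let $D:=\E\Delta(\hat w)$. For a set $I$ of positions, write
\[
    g(I):=\sum_{i\in I}\bigl(f(\hat w,z_i)-f(w^\circ,z_i)\bigr).
\]
Each term has absolute value at most $b:=(c_0n/m)(a+\Delta(\hat w))$. The learner's guarantee for the uniform distribution on $S$ gives $\E g(S)\le nR$.

Let $B=\{i_1,\dots,i_J\}$, and let $B'$ be the first $J$ positions in the random order. Their symmetric difference has size at most $2m$. Given $J$, the data in $B'$ are i.i.d. With $\Phi_k$ as in Lemma~\ref{lem:optimism},
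\[
    -\E g(B')\le ka+\E\Phi_k(J)+\E\bigl[(k-J)\Delta(\hat w)\bigr]\le k(a+V_k+D).
\]
Let $T$ be the set of positions after $i_J$. It consists of $S\setminus B$ and at most $m$ other positions, so $n/2\le|T|\le n$. Therefore
\[
    \E g(T)\le\E g(S)-\E g(B')+3m\,\E b\le n\bigl(R+c_0V_k+4c_0(a+D)\bigr).
\]

Condition on $Z$, the pattern, the learner's coins, and the order up to $i_J$. This fixes $\hat w$ and $T$, and each $H_j$ is a uniform $h$-subset of $T$. Thus $\E[|T|\,g(H_j)/h]=\E g(T)$. Now $\hD_{H_j}(\hat w)=g(H_j)/h+\hD_{H_j}(w^\circ)$, and both empirical excess risks are nonnegative. It follows that
\[
    \frac n2\,\E\hD_{H_j}(\hat w)\le\E\bigl[|T|\,\hD_{H_j}(\hat w)\bigr]\le\E g(T)+n(a+V_h).
\]
So $\E\hD_{H_j}(\hat w)\le8c_0D+O(R+V_k+a)$. Proposition~\ref{prop:local} now gives $D\le64c_0D+O(R+V_k+a)$, and $64c_0<1/2$.
\end{proof}

It remains to make the outputs regular with $a$ close to $\omega(m/n)$. Suppose that $\WW$ is finite and fix $0<\eta\le1/2$. By compactness, each $Q$ has a mixed model $c_Q$ with $\Delta_P(c_Q)\le\omega(\eta)$ for all $P\in\cP_\eta(Q)$. We call it the \emph{center} of $Q$. Let $\cC$ be the closure of the set of centers.

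\begin{lemma}[Geometry of Centers]\label{lem:centers}
Write $\omega=\omega(\eta)$ and $L=\lceil\log_2(1/\eta)\rceil$.
\begin{enumerate}[(i)]
\item The set $\cC$ is $(\omega,6L/\eta)$-regular for every $P$.
\item For each $w\in\WW$, there is a random $c\in\cC$ with $\E f(c,z)\le f(w,z)+\omega$ for all $z$.
\item For each positive integer $t$ with $t\eta\le1/2$, we have $\omega(t\eta)\lesssim t^2\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compare $c_Q$ with any mixed model $\rho$ under $(1-\eta)Q+\eta\delta_z$. Since $F_Q(c_Q)-F_Q(\rho)\ge-\Delta_Q(\rho)$, we get
\begin{equation}\label{eq:center}
    f(c_Q,z)-f(\rho,z)\le\frac{\omega+\Delta_Q(\rho)}{\eta}.
\end{equation}
If $M=(Q+Q')/2$, then $F_M(c_M)\le F_M(\rho)+\omega$. This implies $\Delta_Q(c_M)\le2\omega+\Delta_Q(\rho)+\Delta_{Q'}(\rho)$. By~\eqref{eq:center},
\begin{equation}\label{eq:mid}
    f(c_Q,z)-f(c_M,z)\le\frac{3\omega+\Delta_Q(\rho)+\Delta_{Q'}(\rho)}{\eta}.
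\end{equation}

(i) Take $w^\circ=c_P$. By continuity, it suffices to treat a center $c_Q$. Put $r:=\Delta_P(c_Q)$. By~\eqref{eq:center}, $f(c_P,z)-f(c_Q,z)\le(\omega+r)/\eta$.

For the other direction, let $Q_i:=(1-2^{-i})P+2^{-i}Q$. Excess risk is convex in the distribution, so $\Delta_{Q_i}(c_Q)\le\omega+r$. Since $Q_{i+1}=(Q_i+P)/2$, inequality~\eqref{eq:mid} with $\rho=c_Q$ gives
\[
    f(c_{Q_i},z)-f(c_{Q_{i+1}},z)\le(4\omega+2r)/\eta.
\]
Finally $Q_L\in\cP_\eta(P)$, so $\Delta_{Q_L}(c_P)\le\omega$, and~\eqref{eq:center} gives $f(c_{Q_L},z)-f(c_P,z)\le2\omega/\eta$. These bounds sum to at most $6L(\omega+r)/\eta$.

(ii) For each finitely supported $Q$, we have $F_Q(c_Q)-F_Q(w)\le\omega$. Apply the minimax theorem on the compact convex hull of $\cC$. It yields one $\rho$ in this hull with $f(\rho,z)-f(w,z)\le\omega$ for all $z$. Write $\rho$ as a mixture of elements of $\cC$.

(iii) Fix $Q,Q'$. Let $M_i:=(1-i\eta/4)Q+(i\eta/4)Q'$, with center $\rho_i$. For $i<4t$, both $M_{i+1}$ and $M_{i+2}$ lie in $\cP_\eta(M_i)$. Applying~\eqref{eq:mid} to the pair $M_i,M_{i+2}$ with $\rho=\rho_i$ gives $f(\rho_i,z)-f(\rho_{i+1},z)\le5\omega/\eta$. Hence $f(\rho_0,z)-f(\rho_i,z)\le5i\omega/\eta$.

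Let $e_i:=F_{M_i}(\rho_0)-F_{M_i}(\rho_i)$. We have $M_{i+1}=(1-v)M_i+vQ'$ for some $v\le\eta/2$, and $\Delta_{M_{i+1}}(\rho_i)\le\omega$. Therefore
\[
    e_{i+1}\le\max\{e_i,0\}+\tfrac52i\omega+\omega.
\]
It follows that $\Delta_{M_{4t}}(c_Q)\le e_{4t}+\omega\lesssim t^2\omega$. Since $Q'$ was arbitrary, this proves the claim.
\end{proof}

Part (iii) also shows that $\omega(\eta)\gtrsim\eta^2\omega(1/4)$. So the quadratic penalty of~\cite{RKL26} has the smallest possible order.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Unlearning.} The output law depends on $(U,Z)$ only through $Z\setminus U$.

\textbf{Part (a).} By Assumption~\ref{ass:bounded}, the set of all mixed models is $(a,c_0n/m)$-regular with $a=m/(c_0n)$. Apply Proposition~\ref{prop:risk} and Lemma~\ref{lem:optimism}.

\textbf{Part (b).} Take $\WW$ finite. Let $t=\lceil C\log(n/m)\rceil$ and $\eta=tm/n$. For $C$ large and then $c_1$ small, we have $\eta\le1/2$ and $6L/\eta\le c_0n/m$. Postprocess the learner by Lemma~\ref{lem:centers}(ii). Its risk is now at most $R_k+\omega(\eta)$, and its outputs lie in $\cC$. By Lemma~\ref{lem:centers}(i), Proposition~\ref{prop:risk} applies with $a=\omega(\eta)$. With Lemma~\ref{lem:optimism}, the unlearning risk is $O(\oR_k+\omega(\eta))$. Lemma~\ref{lem:centers}(iii), applied at scale $m/n$, gives $\omega(\eta)\lesssim t^2\omega(m/n)$.

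The proofs use only that $(R_i)$ is nonincreasing and is achieved by the learner. This gives the last statement.
\end{proof}

Proposition~\ref{prop:risk} also adapts to the distribution at hand, with no postprocessing.

\begin{corollary}[Quadratic Growth]\label{cor:growth}
Suppose that the losses are $G$-Lipschitz in some norm and that $\Delta_P(w)\ge\frac\mu2\|w-w^*\|^2$ for a minimizer $w^*$. Then Algorithm~\ref{alg}, with a learner of risk $R$, has expected excess risk under $P$ at most
\[
    O\Bigl(R+V_k+\frac{G^2}{\mu}\Bigl(\frac mn\Bigr)^2\Bigr).
\]
\end{corollary}

\begin{proof}
With $\Gamma=c_0n/m$, we have $|f(w,z)-f(w^*,z)|\le G\sqrt{2\Delta(w)/\mu}\le\Gamma\bigl(\Delta(w)+G^2/(2\mu\Gamma^2)\bigr)$.
\end{proof}

No convexity is needed here, and the statement is invariant under rescaling the loss. For $\mu$-strongly convex losses in Euclidean space, stability of ERM gives $R+V_k\lesssim G^2/(\mu k)$~\cite{SSSS09}. We then recover the retraining rate of~\cite{RKL26}, without smoothness or a condition number.

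\section{Lower Bounds for $(\eps,\delta)$-Unlearning}

We now show that both terms of~\eqref{eq:rate} are necessary for each loss.

\begin{theorem}[Main Lower Bound]\label{thm:lower}
For every $\eps\ge0$, we have $\alpha^*_{\eps,0}(n,m)\gtrsim R_n+e^{-\eps}\omega(m/n)$. Under Assumption~\ref{ass:compact}, for every $\delta\le1/5$,
\[
    \alpha^*_{\eps,\delta}(n,m)\gtrsim R_n+\frac{e^{-\eps}\,\omega(m/n)}{\log n}.
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives our characterization.

\begin{corollary}
Under Assumption~\ref{ass:compact}, for $\eps=O(1)$ and $\delta\le1/5$,
\[
    R_n+\frac{\omega(m/n)}{\log n}\ \lesssim\ \alpha^*_{\eps,\delta}(n,m)\ \le\ \alpha^*_{0,0}(n,m)\ \lesssim\ \oR_{\lfloor c_0n\rfloor}+\min\Bigl\{\frac mn,\ \omega\Bigl(\frac mn\Bigr)\log^2\frac nm\Bigr\}.
\]
\end{corollary}

\paragraph{Lower-bound intuition.}
As in~\cite{RKL26}, we delete the samples that distinguish several populations. The unlearner's outputs on all of them must then be close to one reference distribution. When $\delta>0$, the reference may put mass $\delta$ on bad models, so its mean need not be a good center. It still supplies a common good model for any \emph{two} populations. Small optimism lets us pass from pairs to arbitrary mixtures in $\log n$ steps.

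\begin{lemma}\label{lem:reference}
Let $\talg$ satisfy $(\eps,\delta)$-unlearning with risk $\alpha$, and put $\eta=m/n$. For each $Q$ there is a mixed model $\nu$ with $\Delta_Q(\nu)\le\alpha$ and the following property. For each $P\in\cP_\eta(Q)$, some $\mu\approx_{\eps,\delta}\nu$ satisfies $\Delta_P(\mu)\le2\alpha$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $\talg(\emptyset,S)$ for $S\sim Q^{n-m}$. Then $\Delta_Q(\nu)\le\alpha$. Write $P=(1-\eta)Q+\eta Q'$, and generate $Z\sim P^n$ by first labeling each position with its mixture component. The number $K$ of $Q'$-labels is binomial with integer mean $m$. Its median is therefore $m$, so $\Pr(K\le m)\ge1/2$.

When $K\le m$, delete those $K$ positions and the first $m-K$ others. Otherwise delete nothing. Given any labeling with $K\le m$, the retained data have law $Q^{n-m}$. Let $\mu$ be the output law conditioned on $K\le m$. Averaging the unlearning inequalities gives $\mu\approx_{\eps,\delta}\nu$. Since excess risk is nonnegative, $\Delta_P(\mu)\le2\alpha$.
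\end{proof}

\begin{lemma}\label{lem:pairs}
Let $\WW$ be finite. Suppose that for every $Q$, any two members of $\cP_\eta(Q)$ have a common model of excess risk at most $\tau$. Then $\omega(\eta)\lesssim(\tau+R_n)\log n$.
\end{lemma}

\begin{proof}
Fix $Q$. For a distribution $Q'$, write $P_{Q'}:=(1-\eta)Q+\eta Q'$ and $\phi(Q'):=F^*_{P_{Q'}}$. By convexity of excess risk in the distribution and the minimax theorem,
\begin{equation}\label{eq:dual}
    \min_\rho\sup_{P\in\cP_\eta(Q)}\Delta_P(\rho)
    =\min_\rho\sup_z\Delta_{P_{\delta_z}}(\rho)
    =\sup_{Q'}\bigl\{\phi(Q')-\E_{z\sim Q'}\phi(\delta_z)\bigr\}.
\end{equation}
Fix $Q'$, and let $\widehat Q_i$ be the empirical distribution of $2^i$ draws from it. By hypothesis, the value of $\phi$ at a midpoint exceeds the average of its endpoint values by at most $\tau$. Splitting a sample in half therefore gives $\E\phi(\widehat Q_{i+1})\le\E\phi(\widehat Q_i)+\tau$.

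Let $L=\lceil\log_2n\rceil$, and draw a randomly ordered pool of $2^L$ samples from $Q'$. Generate $Z\sim P_{Q'}^n$ by taking, at each position, the next pool element with probability $\eta$ and a fresh draw from $Q$ otherwise. Given the unordered pool, each point has law $P_{\widehat Q_L}$. Jensen's inequality gives
\[
    \E\phi(\widehat Q_L)\ge\E\inf\hF_Z=\phi(Q')-V_n,
\]
where $V_n$ is the optimism of $P_{Q'}$. So the expression in braces in~\eqref{eq:dual} is at most $V_n+L\tau$. Apply Lemma~\ref{lem:optimism}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\talg$ have unlearning risk at most $\alpha>0$. Since $\talg(\emptyset,\cdot)$ is a learner, $R_n\le\alpha$. Take $\nu$ and $\mu$ from Lemma~\ref{lem:reference}. If $\delta=0$, then $\Delta_P(\nu)\le e^\eps\Delta_P(\mu)\le2e^\eps\alpha$, so $\omega(m/n)\le2e^\eps\alpha$.

If $\delta\le1/5$, put $\tau:=20e^\eps\alpha$. Markov's inequality gives
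\[
    \nu(\Delta_P>\tau)\le e^\eps\cdot\frac{2\alpha}{\tau}+\delta<\frac12.
\]
Thus any two members of $\cP_{m/n}(Q)$ have a common model of excess risk at most $\tau$. Lemma~\ref{lem:pairs} yields $\omega(m/n)\lesssim e^\eps\alpha\log n$.
\end{proof}

\section{Conclusion}

For bounded losses, the statistical cost of unlearning separates into the cost of learning and the cost of deletion at the population level. Convexity affects the size of these two terms, but the separation does not depend on it. Exact unlearning by bootstrap retraining attains the rate, and approximate unlearning with constant $\eps$ cannot substantially improve it.

Some gaps remain. Our general bounds differ by logarithmic factors and by a constant factor in the sample size. For large $\eps$, we do not know whether the entropy term in Theorem~\ref{thm:all} is necessary. Our proofs also use that the learner works for all distributions and competes with its own set of possible outputs. They do not cover improper learning or restricted families of distributions. Finally, we have not addressed limits on storage or deletion time.

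\appendix
\section*{Appendix}

\section{Additional Related Work}\label{app:related}

\paragraph{Statistical guarantees for unlearning.}
The closest work is~\cite{RKL26}. We take from it the definitions, the common-reference argument behind Lemma~\ref{lem:reference}, and the mass-moving and packing ideas used in Corollary~\ref{cor:lip}. Sekhari et al.~\cite{SAKS21} introduced population risk under worst-case deletions, with limited storage. Other work treats unlearning through differential privacy~\cite{HC23}, efficient parametric estimators~\cite{XZL26}, and unlearning without the retained data~\cite{RSS26}. Ullah et al.~\cite{UMR21} use subsampling to make exact unlearning fast.

\paragraph{Adaptive adversaries.}
Subsampling as a defense against adaptive corruption is due to Blanc et al.~\cite{BLMT22} and Blanc and Valiant~\cite{BV25}. The latter covers arbitrary statistical tasks and many kinds of corruption, at a polynomial cost in samples. Theorem~\ref{thm:upper} shows that keeping a constant fraction suffices for stochastic optimization under deletions. By contrast, subtractive corruption can destroy the learnability of a restricted class of distributions~\cite{BBKL23}. Rates formed from a sampling error and a modulus of continuity are familiar in robust estimation~\cite{DL91,CGR18}.

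\paragraph{Learnability and generalization.}
Shalev-Shwartz et al.~\cite{SSSS10} ran a learner on a resampled dataset to show that learnability forces the empirical minimum to converge, with a polynomial loss in rate. Lemma~\ref{lem:optimism} refines their idea. The usual information bounds scale as $\sqrt{I/n}$~\cite{RZ16,XR17}, and linear bounds are known under Bernstein-type conditions~\cite{GSZ21}. The hypothesis of Proposition~\ref{prop:local} is a max-information condition~\cite{DFH15}. Lemma~\ref{lem:compare} uses Lindeberg replacement for a soft maximum, as in~\cite{Cha05}. It gives up a constant factor in variance in order to avoid an additive error.

Carmon, Livni and Yehudayoff~\cite{CLY24} proved that ERM for Lipschitz convex losses has excess risk $\tilde O(n^{-1/2}+d/n)$, using nonnegativity of Bregman divergences. Proposition~\ref{prop:info} and Lemma~\ref{lem:optimism} extend this to all bounded losses. After rounding to a $\gamma$-net, they show that any ERM has risk $O(\oR_{\lceil n/512\rceil}+\gamma+\log\cN(\gamma)/n)$.

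\section{Matching Bounds for Large $\eps$}\label{app:large}

For large $\eps$, an unlearner can profit from the deleted data. The appropriate modulus is the one suggested by Lemma~\ref{lem:reference}.

\begin{definition}
Let $\omega_{\eps,\delta}(\eta)$ be the infimum of all $a$ with the following property. Every $Q$ has a mixed model $\nu_Q$ with $\Delta_Q(\nu_Q)\le a$, such that every $P\in\cP_\eta(Q)$ has a mixed model $\mu_{Q,P}\approx_{\eps,\delta}\nu_Q$ with $\Delta_P(\mu_{Q,P})\le a$.
\end{definition}

In particular, $\omega_{0,0}=\omega$.

\begin{theorem}\label{thm:all}
Let $k=\lfloor c_0n\rfloor$. Under Assumption~\ref{ass:compact}, for all $\eps,\delta\ge0$,
\[
    R_n+\omega_{\eps,\delta}(m/n)\ \lesssim\ \alpha^*_{\eps,\delta}(n,m)\ \lesssim\ \oR_k+\omega_{\eps,\delta}(m/n)+\inf_{\gamma>0}\Bigl\{\gamma+\frac{\log\cN(\gamma)}{n}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:reference} and $\alpha^*_{\eps,\delta}\ge R_n$.

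For the upper bound, fix $a>\omega_{\eps,\delta}(m/n)$. Let $\widehat P$ and $\widehat Q$ be the empirical distributions of $Z$ and $Z\setminus U$, so that $\widehat P\in\cP_{m/n}(\widehat Q)$. Sample from $\nu_{\widehat Q}$ if $U=\emptyset$, and from $\mu_{\widehat Q,\widehat P}$ otherwise. This satisfies $(\eps,\delta)$-unlearning, and the output has $\E\hD_Z(\hat w)\le a$.

Round $\hat w$ to a smallest $\gamma$-net. Each loss changes by at most $\gamma$, and the result has mutual information at most $\log\cN(\gamma)$ with $Z$. Apply Proposition~\ref{prop:info} with $H=Z$. Since $\lceil|Z|/512\rceil\ge k$, Lemma~\ref{lem:optimism} finishes the proof.
\end{proof}

We evaluate this bound for the class of all Lipschitz losses on the Euclidean unit ball $\bB_d$.

\begin{corollary}[Lipschitz Nonconvex Losses]\label{cor:lip}
Let $\WW=\bB_d$, let $\ZZ$ be the set of $1$-Lipschitz functions $\bB_d\to[0,1]$, and let $f(w,z)=z(w)$. For $d\le n$, $\eps\ge0$ and $0\le\delta\le1/5$,
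\[
    \alpha^*_{\eps,\delta}(n,m)=\Theta\Bigl(\sqrt{\frac dn}+\frac mn\,e^{-\eps/(d+1)}\Bigr).
\]
\end{corollary}

\begin{proof}
\textbf{Sampling error.} We recall why $R_j=\Theta(\min\{1,\sqrt{d/j}\})$. The upper bound is Dudley's entropy bound with $\cN(\gamma)\le(3/\gamma)^d$. For the lower bound, take $2^d$ points $v\in\bB_d$ at mutual distance at least $1/2$. The losses $\frac12+\sum_v\sigma_v(\frac14-\|w-v\|)_+$, with independent signs $\sigma_v$, embed the problem of finding one biased coin among $2^d$. By the standard Fano and Le Cam bounds, this problem has excess risk $\Omega(\min\{1,\sqrt{d/j}\})$.

Hence $\oR_k\lesssim\sqrt{d/n}$. Choosing $\gamma=\sqrt{d/n}$ bounds the entropy term in Theorem~\ref{thm:all} by $O(\sqrt{d/n})$. It remains to show that $\omega_{\eps,\delta}(\eta)=\Theta(\eta e^{-\eps/(d+1)})$ for $\eta\le1/2$.

\textbf{Upper bound on the modulus.} Put $\gamma=3e^{-\eps/(d+1)}$. If $\gamma\ge1/2$, use $\omega_{\eps,\delta}(\eta)\le\eta$. Otherwise, cover $\bB_d$ by at most $(3/\gamma)^d$ closed cells of diameter at most $2\gamma$. Given $Q$, choose a minimizer of $F_Q$ in each cell. Let $\Lambda$ consist of the chosen points with $\Delta_Q\le2\eta$. With $w_Q$ a global minimizer of $F_Q$, set
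\[
    \nu:=(1-\gamma)\delta_{w_Q}+\gamma\,\mathrm{Unif}(\Lambda).
\]
Then $\Delta_Q(\nu)\le2\eta\gamma$.

Let $P\in\cP_\eta(Q)$. Its minimizer $w_P$ has $\Delta_Q(w_P)\le\eta/(1-\eta)\le2\eta$. So the point $w$ chosen in a cell containing $w_P$ lies in $\Lambda$. Since $F_Q(w)\le F_Q(w_P)$, the Lipschitz condition gives $\Delta_P(w)\le2\eta\gamma$. Put $\mu:=(1-\gamma)\delta_w+\gamma\nu$. Since $\Delta_P(\nu)\le\Delta_Q(\nu)+\eta\le2\eta$, we get $\Delta_P(\mu)\le4\eta\gamma$. Finally,
\[
    e^{-\eps}\nu\le\gamma\nu\le\mu\le(3/\gamma)^{d+1}\nu=e^\eps\nu.
\]

\textbf{Lower bound on the modulus.} Fix $a>\omega_{\eps,\delta}(\eta)$ and put $\gamma=4a/\eta$. We must show that $\gamma\gtrsim e^{-\eps/(d+1)}$, so we may assume $\gamma\le1/8$.

Let $Q$ be the point mass at the loss $\frac\eta4\|w\|$. For $v\in\bB_d$, let $P_v\in\cP_\eta(Q)$ put mass $\eta$ on the loss $\frac12\|w-v\|$. By the triangle inequality, $\Delta_{P_v}(w)\ge\frac\eta4\|w-v\|$. Thus $\E_{\nu_Q}\|w\|\le\gamma$ and $\E_{\mu_{Q,P_v}}\|w-v\|\le\gamma$. Markov's inequality and $\mu_{Q,P_v}\approx_{\eps,\delta}\nu_Q$ give
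\[
    \nu_Q(\|w-v\|\le2\gamma)\ge e^{-\eps}\bigl(\tfrac12-\delta\bigr)\ge\tfrac3{10}e^{-\eps}.
\]
By a volume comparison, the shell $\frac12\le\|v\|\le1$ contains at least $\frac12(4\gamma)^{-d}$ points at mutual distance greater than $4\gamma$. The corresponding balls of radius $2\gamma$ are disjoint and lie in $\{\|w\|\ge1/4\}$. Hence
\[
    \gamma\ge\E_{\nu_Q}\|w\|\ge\tfrac3{80}\,e^{-\eps}(4\gamma)^{-d},
\]
which gives $\gamma\gtrsim e^{-\eps/(d+1)}$.
\end{proof}

\end{document}
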